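# Limits of Trajectory Reuse in Online Policy Optimization: One Parameter versus Two

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This study is motivated by online process control, where every policy that is tried must be run on the real system. The green simulation assisted policy gradient (GS-PG) framework measures convergence by the squared gradient norm averaged over the $K$ deployed policies. Its analysis reports rates as fast as $\ln K/K$ when enough historical trajectories can be reused. We determine, up to logarithmic factors, the best worst-case rate of any algorithm in this criterion. We assume bounded returns and bounded first and second derivatives of the policy log-likelihood, with parameters in $\mathbb R^d$ and no uniform bound on the likelihood ratios. For $d=1$, the minimax rate lies between $\ln K/K$ and $\ln K\,\ln\ln K/K$. For every $d\ge2$, it lies between $K^{-2/3}(\ln K)^{-5}$ and $K^{-2/3}$. The lower bound allows the algorithm to observe complete trajectories and reuse them in any way. Its proof constructs a two-parameter process in which each newly visited region of the parameter space adds to the cumulative squared gradient. On average over these processes, the reuse term $\sum_k1/|\mathcal U_k|$ of the GS-PG analysis is also a lower bound for every algorithm, up to logarithmic factors.

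**Keywords** Reinforcement learning · Policy gradient · Green simulation · Experience replay · Minimax lower bound · Local regret

## 1 Introduction

In applications such as biopharmaceutical manufacturing, a single experiment is expensive, so each trajectory should be used as fully as possible. The GS-PG framework of Zheng et al. (2021) does this through likelihood ratios. At iteration $k$ it selects a reuse set $\mathcal U_k$ of historical policies and reweights their trajectories to estimate the gradient of the expected return $\mu$. With a fixed learning rate, their Theorem 3 states a bound of the form

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mu(\theta_k)\|^2\le\frac CK\Big(1+\sum_{k=1}^K\frac1{|\mathcal U_k|}\Big).\tag{1}$$

If $|\mathcal U_k|$ grows linearly, the right side has order $\ln K/K$.

However, the size of the reuse set depends on the search itself. A search that moves into a new region leaves its data behind. Moreover, the left side of (1) counts every policy that generated data, so exploration has a price. We ask which rates are attainable in this criterion when the selection rule, the estimator and the update are all unrestricted.

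Our contributions are as follows. They assume bounded returns and bounded first and second log-likelihood derivatives.

- With two policy parameters, no algorithm has a worst-case rate better than $K^{-2/3}(\ln K)^{-5}$. A known recursive estimator, which stores no trajectories, attains $K^{-2/3}$ in every dimension. Thus, for $d\ge2$, storing all trajectories improves on its worst-case rate by at most a polylogarithmic factor.
- With one parameter, we give a reuse algorithm with rate $\ln K\,\ln\ln K/K$, and the order $\ln K/K$ cannot be beaten.
- On average over our hard problems, every algorithm satisfies the reverse of (1) up to a factor $(\ln K)^7$, when $\mathcal U_k$ is defined by the GS-PG rule with exact variances.

The hard problems depend on $K$, as usual for minimax bounds. Their likelihood ratios are bounded, but the bound grows with $K$. Our results therefore leave room for faster asymptotic rates on a fixed problem. They also make no claim about recommending one policy after free exploration.

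The paper is organized as follows. Section 2 reviews related studies, and Section 3 gives the model and the main theorem. Section 4 develops the two-parameter lower bound. Section 5 presents the algorithms, and Section 6 concludes. The proofs are in the Appendices.

## 2 Literature Review

Green simulation reuses past experiments through likelihood ratios (Feng and Staum 2017). Inside an optimization loop, the iterates depend on the reused data, which biases the estimates (Eckman and Feng 2018, Zheng et al. 2026). None of our proofs relies on (1). Montenegro et al. (2026) control this bias and reach squared gradient norm $\epsilon$ with $\widetilde O(1/\epsilon)$ trajectories. They assume a uniform bound on the variance of the likelihood ratios, which we do not. Recursive variance reduction gives the rate $K^{-2/3}$ (Cutkosky and Orabona 2019, Xu et al. 2020, Yuan et al. 2020), also without such a bound (Paczolay et al. 2026).

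The published matching lower bounds that we know of restrict what the learner sees. Arjevani et al. (2023) use a stochastic gradient oracle in a dimension that grows with the accuracy. Paczolay et al. (2026) use a model that hides states and actions, and they note that their bounds do not apply directly when trajectories are observed. Cesani et al. (2026) prove an information-theoretic bound for a different criterion, the global optimality gap. Our criterion is the local regret of Hazan et al. (2017) for a fixed objective, divided by $K$. The logarithmic cost of learning a single root goes back to Lai and Robbins (1979).

Hiding an optimum at the end of a path is a classical device for exact queries (Aldous 1983, Vavasis 1993, Sun and Yao 2009). Bubeck and Mikulincer (2020) applied the unpredictable paths of Benjamini et al. (1998) to stationary points, and our path follows the multiscale construction of Häggström and Mossel (1998). Hollender and Zampetakis (2023) built a bounded periodic planar landscape from ridges and valleys, an idea we also use. Cutting the path at a random point appears in Aaronson (2006) and Ou et al. (2027). Ou et al. (2027) and Zhou et al. (2026) give recent bounds for exact queries in fixed dimension, and Chewi et al. (2023) give a logarithmic bisection method in dimension one.

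All of these exact-query results charge one unit per query. In (1), a trajectory collected where the gradient is small is almost free, and through reuse it is informative about neighboring policies. The main new step here is a construction in which visiting new regions is nevertheless costly.

## 3 Online Policy Optimization with Trajectory Reuse

### 3.1 Stochastic Decision Process

Under the policy $\theta\in\mathbb R^d$, a trajectory $\tau$ has density $D(\tau;\theta)=q(\tau;\theta)h(\tau)$. The factor $q$ is the product of the action probabilities and is known. The factor $h$ is the product of the initial and transition probabilities and is unknown. The return $R(\tau)$ is observed, and $\mu(\theta)=\mathbb E_\theta R(\tau)$. We assume the following.

**A.1** (Bounded return) $|R(\tau)|\le1$.

**A.2** (Regular policy) $q$ is positive and twice continuously differentiable in $\theta$, with $\|\nabla\ln q\|\le2$ and $\|\nabla^2\ln q\|\le2$.

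The numerical values are a normalization. Any finite-horizon problem with bounded rewards and bounded first and second log-policy derivatives satisfies them after rescaling $R$ and $\theta$. They imply $\|\nabla\mu\|\le2$ and $\|\nabla^2\mu\|\le6$.

An algorithm knows $q$, $R$ and $K$. For $k=1,\dots,K$, it chooses $\theta_k$ as a function of the history $\mathcal H_k$, which consists of a random seed and $\tau_1,\dots,\tau_{k-1}$. It then observes $\tau_k\sim D(\cdot;\theta_k)$. Each trajectory gives an estimate of the whole objective,

$$X_k(\theta)=R(\tau_k)\frac{q(\tau_k;\theta)}{q(\tau_k;\theta_k)},\qquad\mathbb E[X_k(\theta)\mid\mathcal H_k]=\mu(\theta).\tag{2}$$

For $\|\theta-\theta_k\|\le2$, the function $X_k$ and its first two derivatives are bounded by $6e^4$.

### 3.2 Minimax Convergence Rate

Define

$$\mathfrak R_d(K)=\sup_{q,R}\ \inf_{\text{algorithm}}\ \sup_h\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla\mu(\theta_k)\|^2,$$

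where the suprema range over $d$-parameter problems satisfying A.1 and A.2. Online GS-PG with $n$ replications per iteration is covered by replacing $K$ with $nK$. Throughout, $K$ exceeds an absolute constant, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

**Theorem 1.** *Under A.1 and A.2,*

$$\frac{\ln K}K\lesssim\mathfrak R_1(K)\lesssim\frac{\ln K\,\ln\ln K}K,\qquad\frac{K^{-2/3}}{(\ln K)^5}\lesssim\mathfrak R_d(K)\lesssim K^{-2/3}\quad\text{for all }d\ge2.$$

This combines Theorem 2, Proposition 3 and Theorem 4 below. The lower bound for $d=2$ extends to $d>2$ by letting the policy ignore the other coordinates.

## 4 Lower Bound with Two Policy Parameters

### 4.1 A Corrugated Objective with a Hidden Ridge

The objective consists of steep stripes, crossed by a ridge and an adjacent valley that follow a random path. The gradient is small only near crests and troughs. It can vanish only at the far end of the path.

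Let $L=2^J$ be the power of two in $[K^{1/3}\ln^2K,\ 2K^{1/3}\ln^2K)$. Set $\epsilon=c_0/L$ for a small absolute constant $c_0$. Attach an independent uniform variable $V_I\in[-1,1]$ to each dyadic interval $I$ of $\{1,\dots,L\}$, and let

$$Y_0=0,\qquad Y_t-Y_{t-1}=\frac1{2(J+1)}\sum_{I\ni t}V_I.\tag{3}$$

Interpolate $Y$ linearly and extend it by constants outside $[0,L]$. Let $\widetilde Y$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Set $\Gamma(x)=\widetilde Y(2L-|x|)$ for $|x|\le8L$, and extend $\Gamma$ with period $16L$. Then $\Gamma$ is smooth, $|\Gamma|\le L/2$ and $|\Gamma'|\le1/2$. Each higher derivative is bounded independently of $L$ and $Y$, and $\Gamma=Y_L$ on $|x|\le L-1$.

Fix four smooth functions.

- The function $\alpha$ is even and nondecreasing on $[0,\infty)$. It vanishes on $|u|\le2/3$ and equals $1$ exactly when $|u|\ge3/4$.
- The function $\chi$ equals $1$ on $|u|\le3/5$ and vanishes on $|u|\ge2/3$.
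- The function $\sigma$ vanishes on $[-3,3]$ and satisfies $\sigma(x)+\sigma(x+8)=1$.
- The function $G$ has period $16$, and $G'=1$ on $[1/2,31/2]$.

Write $u=y-\Gamma(x)$ and define, for $|y|\le5L/4$,

$$A(x,u)=\tfrac12\alpha(u)\cos2\pi x-(1-\alpha(u))\sin\pi u,$$

$$f(x,y)=A(x,u)+\epsilon\Big[\chi(u)\,L\,G(x/L)+(1-\chi(u))\big(y-2L\operatorname{sgn}(u)\,\sigma(x/L)\big)\Big].\tag{4}$$

The term containing $\sigma$ lets the slope $\epsilon y$ continue periodically. It vanishes where the ridge is hidden, so the stripes there do not reveal on which side the ridge lies.

Let $\Lambda$ be the lattice generated by $(16L,0)$ and $(8L,2L)$, and let $\mathbf e=(1,1)$. Define the target set

$$\mathcal T=\{(x,y):|x|\le L/2,\ |y-Y_L|\le1\}+\Lambda.$$

**Lemma 1.** *If $c_0$ is small enough, (4) extends to a smooth $\Lambda$-periodic function on $\mathbb R^2$. For every path $Y$:*

1. *$f$ and its derivatives up to order $10$ are bounded by an absolute constant.*
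2. *$\|\nabla f\|\ge\epsilon/2$ outside $\mathcal T$.*
3. *For all $w\in\mathbb R^2$ and $s>0$, the set $\{t\in[-1,1]:\|\nabla f(w+t\mathbf e)\|\le s\}$ has length $\lesssim s$.*

The proof is in Appendix A. Property 3 means that a policy must be placed to accuracy about $s$ to have gradient norm at most $s$.

### 4.2 Random Distortion and Process Model

The crests of $f$ are mostly at known positions. We hide them by moving each unit cell independently. Since $\Lambda$ contains $16L\mathbb Z^2$, we can work on the torus $\mathbb T=(\mathbb R/16L\mathbb Z)^2$.

Attach standard normal variables $Z_v$ to the integer points $v\in\mathbb T$, independent of each other and of $Y$. Fix a smooth $\varphi$ that is supported in $(-1,1)^2$ and equals $1$ on $[-1/2,1/2]^2$. Set

$$\Psi(\theta)=\theta+\delta\,\mathbf e\sum_v\varphi(\theta-v)\arctan Z_v,\qquad\mu=\kappa f\circ\Psi.$$

The absolute constant $\delta\in(0,1/2]$ is chosen so that $\|\Psi(\theta)-\theta\|_\infty\le1$ and $\|\nabla\Psi-I\|\le1/2$. Hence

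$$\|\nabla\mu(\theta)\|\ge\tfrac\kappa2\|\nabla f(\Psi(\theta))\|.\tag{5}$$

The process has a single decision. The policy draws the action $a=\theta+\xi\in\mathbb T$, where $\xi$ has independent coordinates with density $p_0(z)=\frac14(1+|z|)e^{-|z|}$. The system then moves to the state $\pm1$ with probability $(1\pm r(a))/2$, and the return equals this state. Here

$$r=(1-\partial_1^2)^2(1-\partial_2^2)^2\mu.\tag{6}$$

**Lemma 2.** *For a small absolute constant $\kappa>0$, we have $|r|\le1/2$. The process satisfies A.1 and A.2 and has expected return $\mu$. Its likelihood ratios are bounded by a constant depending on $L$. The first two derivatives of $r(a)$ in any $Z_v$ are bounded by an absolute constant and vanish unless $\|a-v\|_\infty<1$.*

The proof is in Appendix B. In particular, the process meets the three assumptions under which (1) is stated: bounded on-policy variance, smoothness, and bounded variance of the individual likelihood ratio estimator. The constant in (1) does not involve the last of these bounds.

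### 4.3 Cost of Exploration and Convergence Analysis

Let $b$ be the power of two in $[10\ln K,20\ln K)$, and partition $\mathbb T$ into square *blocks* of side $b$. Let $\mathcal N$ be the number of blocks visited by $\theta_1,\dots,\theta_K$. In the rest of Section 4, probabilities and expectations also average over $Y$ and $Z$.

**Proposition 1.** *Every algorithm satisfies*

$$\mathbb E\sum_{k=1}^K\|\nabla\mu(\theta_k)\|^2\gtrsim\frac{\mathbb E\,\mathcal N}{(\ln K)^4}.$$

The reason is that $m$ nearby trajectories locate a crest only to accuracy $m^{-1/2}$. The next trajectory there costs about $1/m$, however the old ones are reused. The proof is in Appendix C.

**Proposition 2.** *There is an absolute constant $c_1>0$ such that every algorithm satisfies*

$$\mathbb P\Big(\mathcal N\le\frac{c_1L}{(\ln K)^3}\ \text{ and }\ \Psi(\theta_k)\in\mathcal T\text{ for some }k\le K\Big)\le\frac35.$$

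The proof is in Appendix D. An algorithm must therefore pay for nearly $L$ blocks, or pay about $L^{-2}$ in each of the $K$ rounds.

**Theorem 2.** *On the random two-parameter process of Section 4.2, every algorithm satisfies*

$$\frac1K\,\mathbb E\sum_{k=1}^K\|\nabla\mu(\theta_k)\|^2\gtrsim\frac{K^{-2/3}}{(\ln K)^5}.$$

### 4.4 Necessity of the Reuse Term

For fixed $\theta'$ and $\theta$, let $\mathcal V(\theta',\theta)$ be the trace of the covariance of $R(\tau)\nabla q(\tau;\theta)/q(\tau;\theta')$ under $\tau\sim D(\cdot;\theta')$. With threshold $c>1$ and exact variances, the GS-PG rule selects

$$\mathcal U_k=\{i\le k:\mathcal V(\theta_i,\theta_k)\le c\,\mathcal V(\theta_k,\theta_k)\}.$$

These sets are defined along the run of any algorithm, whether or not it uses them.

**Theorem 3.** *For each $c>1$ there is a constant $c'>0$ such that, on the random process of Section 4.2, every algorithm satisfies*

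$$\mathbb E\sum_{k=1}^K\|\nabla\mu(\theta_k)\|^2\ge\frac{c'}{(\ln K)^7}\,\mathbb E\sum_{k=1}^K\frac1{|\mathcal U_k|}.$$

The proofs of Theorems 2 and 3 are in Appendix E.

## 5 Nearly Optimal Policy Optimization Algorithms

### 5.1 Two or More Parameters

We use the recursive momentum estimator of Cutkosky and Orabona (2019), applied to policy gradients by Yuan et al. (2020). Let $\Pi$ be the projection onto the ball of radius $2$. Set $\beta=K^{-2/3}$, $\beta_k=\max\{1/k,\beta\}$ and $\eta=\sqrt\beta/(12e^4)$. Start from any $\theta_1$ with $g_1=\nabla X_1(\theta_1)$, and iterate

$$\theta_k=\theta_{k-1}+\eta g_{k-1},\qquad g_k=\Pi\big[\nabla X_k(\theta_k)+(1-\beta_k)\big(g_{k-1}-\nabla X_k(\theta_{k-1})\big)\big].$$

**Proposition 3.** *Under A.1 and A.2, this algorithm satisfies $\sum_{k\le K}\mathbb E\|\nabla\mu(\theta_k)\|^2\lesssim K^{1/3}$ in every dimension.*

The argument is standard. We include it in Appendix F because our criterion charges every trajectory, including any initial batch.

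### 5.2 One Parameter

On a line, every crest is a stationary point, so the construction of Section 4 is unavailable. Bisection is possible, but accurate value comparisons are expensive at steep policies. We avoid them by asking only for some number in the range of the objective over a unit cell. The steeper the cell, the less accuracy this needs.

Let $M=\lceil\sqrt K\rceil$ and $F(\theta)=\mu(\theta)-3\theta^2/M^2$. Suppose that $n$ new trajectories are collected at adaptively chosen points of an interval $I$ of length $1$ or $2$. Let $\widehat F_n$ be the average of their estimates (2), minus $3\theta^2/M^2$, and let

$$\Delta_n=\sup_I\max\{|\widehat F_n-F|,\ |\widehat F_n'-F'|\}.$$

**Lemma 3.** *Under A.1 and A.2, there is an absolute constant $C_0$ such that $\mathbb P(\Delta_n>s)\le2e^{-ns^2/C_0^2}$, conditionally on the earlier history.*

Set $\rho_n(p)=C_0\sqrt{\ln(2/p)/n}$, $\ell=3+\lceil\log_2(M+1)\rceil$ and $p_*=1/(128\ell(1+\log_2K))$. An *attempt* on a cell $I=[l,l+1]$, $l\in\mathbb Z$, has two steps.

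1. Draw $x$ uniformly from $I$ and run the policy $x$. Check after $n=1,2,4,\dots$ trajectories, and stop once $|\widehat F_n'(x)|\ge12\rho$, where $\rho=\rho_n(p_*)$.
2. If $\widehat F_n'$ takes both a value above $\rho$ and a value below $-\rho$ on $I$, report a *zero*. Otherwise, if $|\widehat F_n(l+1)-\widehat F_n(l)|>2\rho$, report the *label* $(y,s)$. Here $y$ is the average of these two values and $s$ is the sign of $\widehat F_n(l+1)-\widehat F_n(l)$. In the remaining case, report nothing.

Cells $l<l'$ with labels $(y,s)$ and $(y',s')$ *agree* if $s=s'$ and $s(y'-y)>0$. Agreement is transitive.

**Algorithm 1: Bisection with Local Trajectory Reuse.** Repeat the following round, with new data, until $K$ trajectories have been used.

1. *Search.* Label the cells $-M-1$, $0$ and $M$, repeating attempts as needed. Take one of the two consecutive pairs that disagrees. Label its middle cell, keep a disagreeing half, and continue until two adjacent cells remain. Let $I$ be their union. If an attempt reports a zero, let $I$ be that cell and end the search. Abandon the round if both initial pairs agree, or if the search is unfinished after $16\ell$ attempts.
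2. *Reuse.* Start anywhere in $I$. After $n$ trajectories of this stage, deploy a minimizer of $|\widehat F_n'|$ over $I$. End the round instead if the minimum exceeds $\rho_n(1/(4K))$.

**Theorem 4.** *Let $d=1$. Under A.1 and A.2, Algorithm 1 satisfies $\sum_{k\le K}\mathbb E\,\mu'(\theta_k)^2\lesssim\ln K\,\ln\ln K$. Moreover, $\mathfrak R_1(K)\gtrsim\ln K/K$.*

The proofs of Lemma 3 and Theorem 4 are in Appendix G.

## 6 Conclusion

We studied how far trajectory reuse can accelerate online policy optimization when every deployed policy counts. With bounded returns and regular policies, the rate $\ln K/K$ is attainable up to a factor $\ln\ln K$ for one parameter. From two parameters on, the minimax rate is $K^{-2/3}$ up to logarithmic factors. We have not closed the gap of $\ln\ln K$ for $d=1$ or the gap of $(\ln K)^5$ for $d\ge2$.

# Appendices

## A Proof of Lemma 1

*Extension.* Formula (4) is smooth because $1-\chi$ vanishes near $u=0$. It has period $16L$ in $x$. On the two bands $3L/4\le|y|\le5L/4$ it reduces to

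$$\tfrac12\cos2\pi x+\epsilon\big(y-2L\operatorname{sgn}(y)\,\sigma(x/L)\big).$$

The shift by $(8L,2L)$ maps the lower band onto the upper band. It preserves this expression, since $\sigma(x/L+8)=1-\sigma(x/L)$. Hence the translates of (4) fit together smoothly.

*Property 1.* The bracket in (4) and its derivatives up to order $10$ are $\lesssim L$. So $f$ differs from $\widetilde A(x,y)=A(x,y-\Gamma(x))$ by $\lesssim c_0$ in the $C^{10}$ norm. The function $\widetilde A$ is bounded in this norm.

*Property 2.* We have

$$A_u=\alpha'(u)\big(\tfrac12\cos2\pi x+\sin\pi u\big)-\pi(1-\alpha(u))\cos\pi u.$$

Where $\alpha'\ne0$, we have $|\sin\pi u|>1/2$, so both factors of the first term have the sign of $u$. Therefore

$$A_u<0\ \text{ for }|u|<\tfrac12,\qquad A_u>0\ \text{ for }\tfrac12<|u|<\tfrac34,\qquad A_u=0\ \text{ otherwise}.\tag{7}$$

It suffices to consider $|x|\le8L$ and $|y|\le L$.

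- If $|u|\ge2/3$, then $\partial_yf=A_u+\epsilon\ge\epsilon$.
- If $3/5\le|u|\le2/3$, then $A_u=-\pi\cos\pi u>1/2$. Hence $\partial_yf\ge1/4\ge\epsilon$ for small $c_0$.
- If $|u|\le3/5$, then $(\partial_x+\Gamma'\partial_y)f=\epsilon G'(x/L)$. For $|x|\ge L/2$ this equals $\epsilon$, so $\|\nabla f\|\ge\epsilon/2$. For $|x|<L/2$ the point lies in $\mathcal T$.

*Property 3.* Let $\partial_{\mathbf e}=\partial_x+\partial_y$. Then

$$\nabla\widetilde A=(A_x-\Gamma'A_u,\ A_u),\qquad\partial_{\mathbf e}^2\widetilde A=A_{xx}+2(1-\Gamma')A_{xu}+(1-\Gamma')^2A_{uu}-\Gamma''A_u.$$

By (7), $\nabla\widetilde A=0$ only in two cases. If $|u|=1/2$, then $|\partial_{\mathbf e}^2\widetilde A|=\pi^2(1-\Gamma')^2>0$. If $|u|\ge3/4$ and $2x\in\mathbb Z$, then $|\partial_{\mathbf e}^2\widetilde A|=2\pi^2$.

Thus $\|\nabla\widetilde A\|+|\partial_{\mathbf e}^2\widetilde A|$ is a positive continuous function of $(x\bmod1,u,\Gamma',\Gamma'')$. It does not depend on $u$ for $|u|\ge1$, so these variables can be restricted to a fixed compact set. For small $c_0$, it follows that

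$$\|\nabla f\|+|\partial_{\mathbf e}^2f|\ge c_2$$

everywhere, with an absolute constant $c_2>0$.

We may assume $s\le c_2/2$. Put $\psi(t)=\partial_{\mathbf e}f(w+t\mathbf e)$. On the set in Property 3, we have $|\psi|\le2s$ and $|\psi'|\ge c_2/2$. Since $\psi''$ is bounded, $[-1,1]$ splits into a bounded number of intervals on each of which $\psi'$ varies by at most $c_2/4$. On any such interval that meets the set, $\psi$ is monotone with $|\psi'|\ge c_2/4$. The set therefore has length at most $16s/c_2$ there. ∎

## B Proof of Lemma 2

By Lemma 1 and the chain rule, the derivatives of $f\circ\Psi$ of order at most $8$ in $\theta$ and at most $2$ in $Z_v$ are bounded. This gives the derivative bounds, and $|r|\le1/2$ for small $\kappa$. The operator in (6) is local, so $r(a)$ depends on $Z_v$ only if $a-v$ lies in the support of $\varphi$.

The density $p_0$ is the convolution of two Laplace densities $\frac12e^{-|z|}$. Integration by parts shows that convolution with the Laplace density inverts $1-\partial^2$ on smooth periodic functions. Hence $\mathbb E\,r(\theta+\xi)=\mu(\theta)$.

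Finally, $p_0'=-\frac14ze^{-|z|}$ and $p_0''=\frac14(|z|-1)e^{-|z|}$ are continuous and bounded in absolute value by $p_0$. These inequalities persist for the periodization $\bar p$ of $p_0$. Thus $|(\ln\bar p)'|\le1$ and $|(\ln\bar p)''|\le2$, which gives A.2. Since $\bar p$ is positive and continuous on a circle, the likelihood ratios are bounded. ∎

## C Proof of Proposition 1

**Lemma 4.** *Let $p$ be a positive $C^2$ probability density on $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$. If $(\ln p)''\ge-m$ with $m\ge1$, then $p\le\sqrt m$.*

*Proof.* We have $p(z+s)+p(z-s)\ge2\sqrt{p(z+s)p(z-s)}\ge2p(z)e^{-ms^2/2}$. Integrating over $0\le s\le m^{-1/2}$ gives $1\ge2e^{-1/2}m^{-1/2}p(z)$. ∎

Include the past action perturbations $\xi_i$ in $\mathcal H_k$. Define

$$\mathcal E_k=\{\|\xi_i\|_\infty\le b-2\text{ for all }i<k\},\qquad\mathcal E=\mathcal E_{K+1},\qquad\Omega=\{\max_v|Z_v|\le4\sqrt{\ln K}\}.$$

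The density $p_0$ gives mass $(1+t/2)e^{-t}\le e^{-t/2}$ to $\{|z|>t\}$, and $b-2\ge8\ln K$. Hence $\mathbb P(\mathcal E^c)\le2K^{-3}$. There are $(16L)^2\le K$ variables $Z_v$, so $\mathbb P(\Omega^c)\le2K^{-7}$.

Let $m_k\ge1$ be the number of $i\le k$ for which $\theta_i$ lies in the block of $\theta_k$ or in one of its eight neighbors.

*Step 1: the local displacement remains uncertain.* Fix $v$, and work on the event that $\mathcal E_k$ holds and $v$ is the integer point nearest to $\theta_k$, with ties broken by a fixed rule. This event is determined by $\mathcal H_k$. Given $\mathcal H_k$, $Y$ and all $Z_{v'}$ with $v'\ne v$, the density of $Z_v$ at $z$ is proportional to

$$e^{-z^2/2}\prod_{i<k}\big(1+R(\tau_i)\,r(a_i)\big),$$

where $r$ is computed with $Z_v=z$. A factor depends on $z$ only if $\|a_i-v\|_\infty<1$, which implies $\|\theta_i-\theta_k\|_\infty<b$ on $\mathbb T$. There are at most $m_k-1$ such factors. By Lemma 2, the logarithm of each has a bounded second derivative. By Lemma 4, the conditional density is $\lesssim\sqrt{m_k}$.

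*Step 2: the cost of one trajectory.* Since $\varphi(\theta_k-v)=1$, we have $\Psi(\theta_k)=w+\delta\arctan(Z_v)\,\mathbf e$, where $w$ is fixed by the conditioning. For $|z|\le4\sqrt{\ln K}$, the map $z\mapsto\delta\arctan z$ takes values in $[-1,1]$ and has derivative $\gtrsim1/\ln K$. By (5) and Property 3, the values $z$ in this range with $\|\nabla\mu(\theta_k)\|\le s$ form a set of length $\lesssim s\ln K$. Therefore, on $\mathcal E_k$,

$$\mathbb P\big(\{\|\nabla\mu(\theta_k)\|\le s\}\cap\Omega\mid\mathcal H_k\big)\lesssim s\sqrt{m_k}\ln K.$$

Take $s=c_3/(\sqrt{m_k}\ln K)$, with $c_3$ small enough that this probability is at most $1/2$. Then

$$\mathbb E\big[\|\nabla\mu(\theta_k)\|^2\mid\mathcal H_k\big]\ge\frac{c_3^2}{m_k\ln^2K}\Big(\frac12-\mathbf 1_{\mathcal E_k^c}-\mathbb P(\Omega^c\mid\mathcal H_k)\Big).$$

Take expectations and sum over $k$. Since $K(\mathbb P(\mathcal E^c)+\mathbb P(\Omega^c))\le1/4$ and $\sum_k1/m_k\ge1$, we obtain

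$$\mathbb E\sum_k\|\nabla\mu(\theta_k)\|^2\ge\frac{c_3^2}{4\ln^2K}\,\mathbb E\sum_k\frac1{m_k}.\tag{8}$$

*Step 3: counting blocks.* Let $n(B)$ be the total number of visits to the block $B$. Call a visited block *dominant* if no neighbor has more than $2n(B)$ visits. From any visited block, repeatedly move to a neighbor with more than twice as many visits. This reaches a dominant block within $\log_2K$ moves. Hence there are at least $\mathcal N/(1+2\log_2K)^2$ dominant blocks.

Each visit to a dominant block $B$ has $m_k\le17n(B)$. So $B$ contributes at least $1/17$ to $\sum_k1/m_k$. Thus $\sum_k1/m_k\gtrsim\mathcal N/\ln^2K$, and (8) completes the proof. ∎

## D Proof of Proposition 2

*Step 1: what a block reveals.* Translate the center of a block $B$ by an element of $\Lambda$ to a point $(x_B,y_B)\in[-8L,8L)\times[-L,L)$, and use these coordinates near $B$. Let $t_B$ be $\lceil2L-|x_B|\rceil$ clipped to $[0,L]$. Call $B$ a *hit* if $|y_B-Y_{t_B}|\le4b$.

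Let $B^+$ be the open square of side $4b$ with the same center. If $\theta_k\in B$ and $\mathcal E$ holds, then $\Psi(a_k)\in B^+$. So $r(a_k)$ is determined by $a_k$, $Z$ and the restriction of $f$ to $B^+$. Formula (4) is valid on $B^+$, and $|\Gamma(x)-Y_{t_B}|\le b+1$ there. We use three facts.

- (a) On $B^+$, the function $f$ depends only on the values $Y_t$ with $t\le t_B+4b$.
- (b) If $t_B\ge1$ and $B$ is not a hit, then $\sigma(x/L)=0$ and $|u|\ge b-1\ge1$ on $B^+$. Hence $f=\frac12\cos2\pi x+\epsilon y$ on $B^+$.
- (c) If $\Psi(\theta)\in\mathcal T$ for some $\theta\in B$, then $t_B=L$ and $B$ is a hit.

*Step 2: the path is hard to predict.* Fix a cut $i\in\{0,\dots,L-1\}$, and call $B$ *late* if $t_B>i$. Generate the returns by comparing independent uniform variables with $(1+r(a_k))/2$. Let $\mathcal G_i$ be generated by these uniform variables, the seed, all $\xi_k$, all $Z_v$, and the $V_I$ for which $I$ meets $[1,i+4b]$.

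Suppose that $t_B-i\ge8b$. The integers in $(i+4b,t_B]$ number at least $(t_B-i)/2$. They therefore contain a dyadic interval $I$ with $|I|\ge(t_B-i)/8$. The variable $V_I$ is independent of $\mathcal G_i$ and of the other terms in (3). It enters $Y_{t_B}$ with coefficient $|I|/(2(J+1))$. So the conditional density of $Y_{t_B}$ is at most $(J+1)/|I|$, and

$$\mathbb P(B\text{ is a hit}\mid\mathcal G_i)\le w_i(B):=\frac{64b(J+1)}{t_B-i}.\tag{9}$$

For the other late blocks, (9) holds because $w_i(B)>1$. Set $w_i(B)=0$ if $B$ is not late. For every block,

$$\sum_{i=0}^{L-1}w_i(B)\le64b(J+1)(1+\ln L)\le C_1\ln^3K\tag{10}$$

with an absolute constant $C_1$.

*Step 3: a comparison run.* On $\mathcal E$, run the algorithm a second time with the same randomness. Whenever it deploys a policy in a late block, compute the return as if $f=\frac12\cos2\pi x+\epsilon y$ near that block. By (a), this comparison run is $\mathcal G_i$-measurable. By (b), both runs deploy the same policies up to and including the first visit to a late hit.

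List the distinct late blocks of the comparison run in order of first visit. Keep the longest initial segment whose total weight is at most $1/4$. By (9), this segment contains a hit with conditional probability at most $1/4$.

Let $W_i$ be the total weight of the distinct blocks visited by the true run. Suppose that $\mathcal E$ holds and some $\Psi(\theta_k)$ lies in $\mathcal T$. By (c), the true run visits a late hit. Either its first late hit belongs to the segment, or $W_i>1/4$. With $Q=c_1L/\ln^3K$, the probability in the proposition is therefore at most

$$\mathbb P(\mathcal E^c)+\tfrac14+4\,\mathbb E\big[W_i\mathbf 1\{\mathcal N\le Q\}\big].$$

This holds for every $i$. Averaging over $i$ and applying (10) gives the bound $2K^{-3}+1/4+4C_1c_1$. It is at most $3/5$ for $c_1=1/(16C_1)$. ∎

## E Proof of Theorems 2 and 3

*Theorem 2.* By Proposition 2, one of the following two events has probability at least $1/5$.

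- We have $\mathcal N>c_1L/\ln^3K$. In this case, Proposition 1 bounds the expected sum of squared gradient norms below by a constant times $L/\ln^7K\ge K^{1/3}/\ln^5K$.
- No $\Psi(\theta_k)$ lies in $\mathcal T$. On this event, (5) and Property 2 bound the sum below by $K(\kappa\epsilon/4)^2\gtrsim K/L^2\gtrsim K^{1/3}/\ln^4K$.

Dividing by $K$ proves the claim. ∎

*Theorem 3.* Let $\mathcal I=\mathbb E_\theta\|\nabla\ln q(\tau;\theta)\|^2$. Since $|r|\le1/2$, we have $\|\nabla\mu(\theta)\|^2\le\mathcal I/4$. Since $R^2=1$,

$$\mathcal V(\theta,\theta)=\mathcal I-\|\nabla\mu(\theta)\|^2\ge\tfrac34\mathcal I.$$

If $\theta'$ is within distance $s$ of $\theta$ on $\mathbb T$, the likelihood ratio is at most $e^{2s}$. Hence

$$\mathcal V(\theta',\theta)\le e^{2s}\mathcal I-\|\nabla\mu(\theta)\|^2\le\big(1+\tfrac43(e^{2s}-1)\big)\mathcal V(\theta,\theta).$$

Choose $s\in(0,1]$, depending on $c$, so that the factor on the right is at most $c$. Split each block into $\lesssim b^2/s^2$ squares of diameter at most $s$. At the $j$-th visit to a square, $|\mathcal U_k|\ge j$. Therefore

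$$\sum_k\frac1{|\mathcal U_k|}\lesssim s^{-2}b^2\mathcal N(1+\ln K)\lesssim s^{-2}\mathcal N\ln^3K.$$

Proposition 1 completes the proof. ∎

## F Proof of Proposition 3

Let $e_k=\mathbb E\|g_k-\nabla\mu(\theta_k)\|^2$, so $e_1\le4$. The projection does not increase the error. Before projection, the error equals $(1-\beta_k)(g_{k-1}-\nabla\mu(\theta_{k-1}))$ plus the conditionally centered version of

$$\beta_k\nabla X_k(\theta_k)+(1-\beta_k)\big(\nabla X_k(\theta_k)-\nabla X_k(\theta_{k-1})\big).$$

This vector has norm at most $2\beta_k+6e^4\eta\|g_{k-1}\|=2\beta_k+\frac12\sqrt\beta\,\|g_{k-1}\|$. Hence

$$e_k\le(1-\beta_k)^2e_{k-1}+8\beta_k^2+\tfrac\beta2\,\mathbb E\|g_{k-1}\|^2.$$

Since $(1-\beta_k)\beta_{k-1}\le\beta_k$, induction gives $e_k\le8\beta_k+\frac\beta2\sum_{j<k}(1-\beta)^{k-1-j}\,\mathbb E\|g_j\|^2$. Summing,

$$\sum_ke_k\le8\sum_k\beta_k+\tfrac12\sum_k\mathbb E\|g_k\|^2.$$

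Because $\|\nabla^2\mu\|\le6$ and $\eta\le1/12$,

$$\mu(\theta_{k+1})-\mu(\theta_k)\ge\tfrac\eta2\big(\|\nabla\mu(\theta_k)\|^2+\tfrac12\|g_k\|^2-\|g_k-\nabla\mu(\theta_k)\|^2\big).$$

The left sides sum to at most $2$. Thus $\sum_k\mathbb E\|\nabla\mu(\theta_k)\|^2\le4/\eta+8(1+\ln K+\beta K)\lesssim K^{1/3}$. ∎

## G Proof of Lemma 3 and Theorem 4

*Lemma 3.* We use the following inequality (Pinelis 1994, Theorem 3.5). If a martingale $S_n$ in a separable Hilbert space starts at $0$ and has increments of norm at most $a$, then $\mathbb P(\|S_n\|\ge t)\le2\exp(-t^2/(2na^2))$.

By (2), the functions $X_i-\mu$ are martingale differences in the Sobolev space $H^2(I)$, with norms bounded by an absolute constant. The $H^2(I)$ norm controls the $C^1(I)$ norm, which proves the lemma. ∎

*Upper bound in Theorem 4.* All deployed policies lie in $[-M-1,M+1]$, where $|\mu'-F'|\le12/M$. Since $M^2\ge K$, it suffices to bound the cost $\sum_kF'(\theta_k)^2$. For the analysis, let the algorithm run until a single attempt or reuse stage has used $K$ trajectories. This can only increase the cost.

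*Step 1: cost of an attempt.* Let $\gamma=|F'(x)|\lesssim1$, and assume $\gamma>0$. Put $n_0=(24C_0)^2\ln(2/p_*)/\gamma^2$. For $n\ge n_0$, we have $12\rho_n(p_*)\le\gamma/2$, so the attempt continues past $n$ only if $\Delta_n>\gamma/2$. By Lemma 3, its expected cost is at most

$$\gamma^2\Big(1+2n_0+\sum_{n=1,2,4,\dots}2n\,e^{-n\gamma^2/(4C_0^2)}\Big)\lesssim\ln(2/p_*)\lesssim\ln\ln K.$$

*Step 2: cost of a reuse stage.* Now let $\gamma=\min_I|F'|$ and $\rho_n=\rho_n(1/(4K))$. The policy deployed after $n$ trajectories has $|F'|\le\gamma+2\Delta_n$. It is deployed only if $\gamma\le\rho_n+\Delta_n$. Its cost is therefore at most

$$2\gamma^2\mathbf 1\{\rho_n\ge\gamma/2\}+16\Delta_n^2.$$

The first terms sum to at most $8C_0^2\ln(8K)$, and $\mathbb E\Delta_n^2\le2C_0^2/n$. So the stage has expected cost $\lesssim\ln K$, whether or not $I$ contains a zero of $F'$. Together with Step 1, each round has conditional expected cost $\lesssim\ln K\,\ln\ln K$.

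*Step 3: correctness of the search.* Call an attempt *accurate* if $\Delta_n\le\rho_n(p_*)$ at all its checks. If an accurate attempt reports a zero, then $F'$ changes sign in the cell. If it reports a label, then $y$ lies strictly between $F(l)$ and $F(l+1)$, and $s$ is the sign of $F(l+1)-F(l)$.

Two such labels agree whenever $F$ is strictly monotone on the interval spanned by their cells. So a disagreeing pair spans a zero of $F'$. Moreover, $F>-2$ on the cell $0$, while $F\le-2$ on the cells $-M-1$ and $M$. Thus the two initial pairs cannot both agree. By transitivity, each bisection step retains a disagreeing pair, and at most $\ell$ labels are needed.

Call the point $x$ of an attempt *typical* if $|F'|\ge|F'(x)|$ on at least half of the cell. This has probability at least $1/2$. Suppose that an accurate attempt with a typical point stops and reports no zero. Then $|F'(x)|\ge11\rho$. By symmetry, assume $\widehat F_n'\ge-\rho$ on the cell, so $F'\ge-2\rho$. It follows that $F'\ge11\rho$ on at least half of the cell, and

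$$\widehat F_n(l+1)-\widehat F_n(l)\ge\tfrac{11}2\rho-\rho-2\rho>2\rho.$$

Hence the attempt reports a label.

*Step 4: number of rounds.* By Step 3, a round is followed by another only in one of three cases.

- Some attempt is inaccurate. This has probability at most $16\ell(1+\log_2K)p_*=1/8$.
- There are $16\ell$ attempts, and fewer than $\ell$ have typical points. By Markov's inequality for the waiting time, this has probability at most $1/8$.
- The interval $I$ contains a zero of $F'$, but $\Delta_n>\rho_n(1/(4K))$ for some $n\le K$ in the reuse stage. This has probability at most $1/4$.

These bounds hold conditionally on the earlier rounds. So the expected number of rounds is at most $2$, and the upper bound follows.

*Lower bound in Theorem 4.* Use the scalar action $a=\theta+\xi$ with $\xi\sim p_0$. Let the return be $\pm1$ with mean $\frac12\cos(a-\phi)$, where $\phi$ is uniform on $\mathbb R/2\pi\mathbb Z$. Then A.1 and A.2 hold, and $\mu(\theta)=\frac18\cos(\theta-\phi)$.

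The log-likelihood of each observation has second derivative at least $-2$ in $\phi$. By Lemma 4, the density of $\phi$ given $\mathcal H_k$ is at most $\sqrt{2k}$. Hence $|\sin(\theta_k-\phi)|\gtrsim k^{-1/2}$ with conditional probability at least $1/2$. Thus $\mathbb E\,\mu'(\theta_k)^2\gtrsim1/k$, and summing over $k$ completes the proof. ∎
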